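\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A R\'enyi Strong Functional Representation Lemma\\ for All Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least R\'enyi entropy of the index in an exact functional representation of a pair $(X,Y)$ with $P_{XY}\ll P_X\times P_Y$. We construct one representation that is optimal at all orders $\alpha\in(0,\infty]$ at once, up to a constant that depends only on $\alpha$ and is below $1.51$ bits for $\alpha\ge1$. Its index law is the product of an explicit distribution, which majorizes every attainable index law, and a geometric factor that cannot be improved. For $0<\alpha<1$, we also find the best constant, $\log(1/\alpha)/(1-\alpha)$, in the upper bound on the conditional R\'enyi entropy by the R\'enyi functional information. For $\alpha>1$, the smallest order of Sibson's mutual information that bounds the cost up to a constant is $\alpha/(2\alpha-1)$. For nonsingular memoryless channels on finite alphabets with i.i.d.\ input, we determine the cost up to $O(1)$ at each finite order $\alpha\ne1$. It has a phase transition at a channel-dependent order above one, which is finite whenever some output is reachable from every input.
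\end{abstract}

\section{Introduction}
R\'enyi entropy describes features of a code that its mean length misses. Orders $\alpha<1$ govern positive exponential moments of the codeword length~\cite{campbell}. Orders $\alpha>1$ govern negative moments and collision probabilities. A basic place to study these costs is channel simulation. An encoder observes $X$ and sends an index $K$, from which a decoder with access to shared randomness $Z$ produces $Y\sim P_{Y|X}$. The strong functional representation lemma (SFRL) of Li and El Gamal~\cite{LE} achieves $H(K)\le I+\log(I+1)+4$, where $I=I(X;Y)$. The least conditional entropy $H(Y|Z)$ is now known within $\log e$ bits~\cite{ring,FHAL,Li26}.

Motivated by rate-distortion-perception (RDP) theory~\cite{BM}, Wei and Kountouris~\cite[Theorem~3]{WK} gave a R\'enyi SFRL. For $1/2<\alpha<1$, it bounds $H_\alpha(K)$ through Sibson's mutual information $I_{1+\alpha}$. For $\alpha>1$, it uses a logarithmic moment, and the resulting bound is never below $I(X;Y)$. They left open the range $\alpha\le1/2$ and the problem of a tight bound for $\alpha>1$.

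More is known for $0<\alpha<1$. Hill, Alajaji and Linder~\cite{HAL} proved bounds for exact sampling with divergences of order close to $1/\alpha$. The strongest general result we know is due to Flamich, Hill, Alajaji and Linder~\cite[Theorem~3]{FHAL}. They showed that the least conditional R\'enyi entropy $R_\alpha^\star$ satisfies
\begin{equation}\label{eq:fhal}
I_{F,\alpha}\le R^\star_\alpha\le I_{F,\alpha}+\frac{\log(1/\alpha)}{1-\alpha}+\frac{1-\alpha}{\alpha},
\end{equation}
where $I_{F,\alpha}$ is the R\'enyi functional information. They also report a related result of Fan and Wagner, obtained by layered sampling, for a fixed target and proposal. The upper bound in~\eqref{eq:fhal} is conditional on $Z$, so it does not bound $H_\alpha(K)$. It also does not cover $\alpha>1$.

This paper makes four contributions. All assume $P_{XY}\ll P_X\times P_Y$, without which no representation with a countable index exists. First, we determine the least $H_\alpha(K)$ within a constant depending only on $\alpha$, for every $\alpha\in(0,\infty]$, using the same representation at all orders (Theorem~\ref{thm:main}). This answers both questions of~\cite{WK} up to that constant. Second, for $0<\alpha<1$ we remove the last term of~\eqref{eq:fhal} and show that the remaining constant is optimal (Theorem~\ref{thm:cond}). Third, for each $\alpha\neq1$ we determine exactly which orders of Sibson's information bound the cost up to a constant (Theorem~\ref{thm:sibson}). Finally, for nonsingular finite memoryless channels with i.i.d.\ input, we expand the cost up to $O(1)$ at each finite $\alpha\ne1$ and locate its phase transition (Theorem~\ref{thm:iid}).

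Several ingredients come from earlier work. We use the Poisson race of~\cite{LE} and the width functions and level sets of~\cite{LE,GF,ring}. Our function $F$ is a fixed-input form of the meta-converse for approximate simulation~\cite{CRBT}, which Oufkir, Fawzi and Berta~\cite{OFB} showed to be attainable within the factor $1-1/e$ at one codebook size. A majorization sandwich with a geometric factor was obtained by Li~\cite{Li21} for minimum entropy coupling. The new steps are an exact race with deterministic numbers of candidates, which makes the index law explicit, and a supermartingale for random coverings.

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:sfrl} contains the one-shot bounds and the construction, and Section~\ref{sec:iid} treats memoryless channels. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
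Alphabets are Polish, $\log$ has base $2$, and $\Leb$ is Lebesgue measure. We write $\mu\wedge\mu'$ for the largest measure below both $\mu$ and $\mu'$. For probability mass functions (pmfs), $p\preceq p'$ means that for every $k$, the sum of the $k$ largest entries of $p$ is at most that of $p'$. The product pmf is $p\otimes p'$.

\subsection{R\'enyi information quantities}
Let $\|p\|_\alpha=(\sum_kp_k^\alpha)^{1/\alpha}$. R\'enyi entropy and Arimoto's conditional entropy are
\[
H_\alpha(p)=\frac{\alpha}{1-\alpha}\log\|p\|_\alpha,\qquad
H_\alpha(K|Z)=\frac{\alpha}{1-\alpha}\log\E\|P_{K|Z}(\cdot|Z)\|_\alpha .
\]
At $\alpha=1$ they are the Shannon quantities, and at $\alpha=\infty$ the prefactor is $-1$. The entropy $H_\alpha$ is nonincreasing in $\alpha$, additive on products, and lower semicontinuous in $\ell_1$. Moreover, $p\preceq p'$ implies $H_\alpha(p)\ge H_\alpha(p')$. With $t=1/\alpha-1$, H\"older's inequality gives
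\begin{equation}\label{eq:var}
H_\alpha(K|Z)=\inf_u\frac1t\log\E\big[u(K|Z)^{-t}\big],
\end{equation}
where $u\ge0$ and $\sum_ku(k|z)\le1$. At $t=0$ the objective is $-\E\log u(K|Z)$. In particular, $H_\alpha(K|Z)\le H_\alpha(K)$.

Sibson's mutual information~\cite{sibson,verdu} is nondecreasing in its order $\beta$. With $D_\beta$ the R\'enyi divergence and $r=dP_{XY}/d(P_X\times P_Y)$, it is
\[
I_\beta=\inf_QD_\beta(P_{XY}\|P_X\times Q)
=\frac{\beta}{\beta-1}\log\int\Big(\int r(x,y)^\beta P_X(dx)\Big)^{1/\beta}P_Y(dy).
\]
We will also use the identity
\begin{equation}\label{eq:power}
a^\beta=\beta(1-\beta)\int_0^\infty\min\{a,s\}\,s^{\beta-2}\,ds,\qquad a\ge0,\ 0<\beta<1 .
\end{equation}

\subsection{Functional representations}
\begin{definition}
A representation of $P_{XY}$ consists of a random variable $Z$ independent of $X$, an index $K=f(X,Z)$ in a countable set, and a decoder $g$ with $(X,g(K,Z))\sim P_{XY}$. Taking infima over all representations, put
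\[
H^\star_\alpha=\inf H_\alpha(K),\qquad R^\star_\alpha=\inf H_\alpha(K|Z).
\]
\end{definition}
Merging indices that have the same output shows that $R^\star_\alpha=\inf H_\alpha(Y|Z)$, which is the quantity in~\cite{FHAL}. If a representation exists, then $P_{XY}\ll P_X\times Q$ for a mixture $Q$ of the laws of the $g(k,Z)$, and hence $P_{XY}\ll P_X\times P_Y$. We assume this throughout, and choose $r$ with $\int r(x,y)P_Y(dy)=1$ for every $x$.

Give $\Omega=\mathcal Y\times(0,\infty)$ the measure $\nu=P_Y\times\Leb$. For $\omega=(y,h)$, define
\[
C_\omega=\{x:r(x,y)>h\},\qquad \lambda(\omega)=P_X(C_\omega),\qquad
\nu_x(d\omega)=\one\{x\in C_\omega\}\,\nu(d\omega).
\]
Then $\nu_x$ is a probability measure with $y$-marginal $P_{Y|X=x}$, and $\int\lambda\,d\nu=1$. For $0<\alpha<1$, the R\'enyi functional information is
\[
I_{F,\alpha}=\frac1{1-\alpha}\log\int\lambda^\alpha\,d\nu .
\]

\begin{definition}
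For $m\ge0$, let $F(m)$ be the supremum, over probability measures $Q$ on $\mathcal Y$, of the total mass of $P_{XY}\wedge m(P_X\times Q)$. The profile of $P_{XY}$ is the sequence $q_j=F(j)-F(j-1)$, $j\ge1$.
\end{definition}

\begin{lemma}\label{lem:profile}
We have $F(m)=\sup_{\nu(B)\le m}\int_B\lambda\,d\nu$. The profile is a nonincreasing pmf. There are disjoint sets $B_1,B_2,\dots$ with $\nu(B_j)=1$ and $\int_{B_j}\lambda\,d\nu=q_j$ such that, up to null sets, every value of $\lambda$ on $B_j$ is at least every value outside $B_1\cup\dots\cup B_j$.
\end{lemma}
\begin{proof}
Let $\xi$ be the density of the part of $Q$ that is absolutely continuous with respect to $P_Y$. The mass in the definition of $F$ is
\[
\iint\min\{r(x,y),m\xi(y)\}\,P_X(dx)P_Y(dy)=\int_{\{h<m\xi(y)\}}\lambda\,d\nu,
\]
and the last domain has measure at most $m$. Conversely, $\lambda(y,h)$ is nonincreasing in $h$. Replacing each vertical section of a set $B$ by an initial interval of the same length therefore does not decrease $\int_B\lambda\,d\nu$. This proves the formula for $F$.

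The measure $\nu$ is nonatomic and infinite, and $\nu\{\lambda>s\}<\infty$ for $s>0$. So we can choose the $B_j$ successively, each a set of measure one carrying the largest remaining values of $\lambda$. Then $B_1\cup\dots\cup B_k$ attains $F(k)$, and $F(k)\to\int\lambda\,d\nu=1$.
\end{proof}

\section{R\'enyi Strong Functional Representation Bounds}\label{sec:sfrl}
Let $\gamma_l=(e-1)e^{-l}$, $l\ge1$, be the geometric pmf with parameter $1-1/e$. Define
\[
c_\alpha=H_\alpha(\gamma)=\frac1{1-\alpha}\log\frac{(e-1)^\alpha}{e^\alpha-1},
\qquad \kappa_\alpha=\frac{\log\alpha}{\alpha-1},
\]
with limiting values at $\alpha=1$ and $\alpha=\infty$.

\begin{theorem}[R\'enyi SFRL for all orders]\label{thm:main}
Let $P_{XY}\ll P_X\times P_Y$ have profile $q$.
\begin{itemize}
\item[(a)] Every representation satisfies $P_K\preceq q$.
\item[(b)] Some representation has $P_K=q\otimes\gamma$.
\item[(c)] For every $\alpha\in(0,\infty]$,
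\begin{equation}\label{eq:main}
H_\alpha(q)\le H^\star_\alpha\le H_\alpha(q)+c_\alpha,
\qquad H_\alpha(q)-1\le R^\star_\alpha\le H^\star_\alpha .
\end{equation}
\end{itemize}
The factor $\gamma$ is optimal: if $\gamma'$ is a pmf such that every pair on finite alphabets has a representation with $q\otimes\gamma'\preceq P_K$, then $\gamma'\preceq\gamma$. Moreover, $c_\alpha$ cannot be replaced in~\eqref{eq:main} by a constant below $\kappa_\alpha$.
\end{theorem}

At $\alpha=\frac12,1,2,\infty$, the values of $c_\alpha$ are about $2.030$, $1.501$, $1.114$, $0.662$ bits. Those of $\kappa_\alpha$ are $2$, $1.443$, $1$, $0$. For the conditional entropy at orders below one, we obtain the exact constant.

\begin{theorem}[Optimal constant]\label{thm:cond}
For $P_{XY}\ll P_X\times P_Y$ and $0<\alpha<1$,
\[
I_{F,\alpha}\le R^\star_\alpha\le I_{F,\alpha}+\frac{\log(1/\alpha)}{1-\alpha}.
\]
For each such $\alpha$, the constant in the upper bound cannot be reduced, even for finite alphabets.
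\end{theorem}

The lower bound is that of~\eqref{eq:fhal}. Both inequalities are proved in Appendix~\ref{apx:cond}, and optimality in Section~\ref{sec:opt}. As $\alpha\to0$, the gap is of order $\log(1/\alpha)$, compared with $1/\alpha$ in~\eqref{eq:fhal}.

\subsection{Proof: construction via a stratified race}
We prove Theorem~\ref{thm:main}(b). Take the blocks of Lemma~\ref{lem:profile} and put $a_j(x)=\nu_x(B_j)$. Then $\E a_j(X)=q_j$. Since $\sum_ja_j(x)\le1$ and $\sum_jq_j=1$, we have $\sum_ja_j(x)=1$ for almost every $x$.

The shared randomness contains exactly one candidate for each pair $(j,l)$ of positive integers. It consists of a mark $\omega_{jl}$ with law $\nu|_{B_j}$ and two uniform variables $S_{jl},U_{jl}$ on $(0,1)$. All these variables are independent. The candidate's time is $l-1+S_{jl}$. It is \emph{active} for $x$ if
\[
x\in C_{\omega_{jl}}\qquad\text{and}\qquad U_{jl}\le e^{-a_j(x)S_{jl}} .
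\]
The encoder sends the label $K=(j,l)$ of the earliest active candidate. The decoder outputs the $y$-coordinate of $\omega_K$.

Fix $x$ with $\sum_ja_j=1$, where $a_j=a_j(x)$. For $A\subseteq B_j$,
\[
\Pp\big((j,l)\text{ active},\ \omega_{jl}\in A,\ S_{jl}\in ds\big)=\nu_x(A)e^{-a_js}\,ds .
\]
Thus each candidate in row $j$ is inactive with probability $e^{-a_j}$. It follows that the first active candidate in that row has mark in $A$ and time in $dv$ with probability $\nu_x(A)e^{-a_jv}dv$, for all $v>0$. Independently, the other rows have no active candidate by time $v$ with probability $\prod_{i\ne j}e^{-a_iv}=e^{-(1-a_j)v}$. Hence
\[
\Pp(\text{the earliest active candidate has mark in $A$ and time in $dv$})=\nu_x(A)e^{-v}\,dv .
\]
Summed over the rows, these measures have total mass one, so the encoder is defined almost surely. The selected mark has law $\nu_x$, so the output has law $P_{Y|X=x}$. Integrating over $v\in(l-1,l)$ gives $\Pp(K=(j,l)\mid X=x)=a_j(x)\gamma_l$. Averaging over $x$ gives $P_K=q\otimes\gamma$. \qed

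\subsection{Proof: R\'enyi entropy bounds}
\begin{lemma}\label{lem:list}
In any representation, let $\mathcal S_Z$ be a set of indices that depends measurably on $Z$, with $\E|\mathcal S_Z|=m<\infty$. Then $\Pp(K\in\mathcal S_Z)\le F(m)$.
\end{lemma}
\begin{proof}
The measure $A\mapsto\Pp(K\in\mathcal S_Z,(X,Y)\in A)$ is at most $P_{XY}$. It is also at most
\[
A\mapsto\sum_k\Pp\big(k\in\mathcal S_Z,\ (X,g(k,Z))\in A\big).
\]
By independence, the latter is the product of $P_X$ and a measure of mass $m$.
\end{proof}

Deterministic sets in Lemma~\ref{lem:list} give Theorem~\ref{thm:main}(a). Together with (b), this yields the bounds on $H^\star_\alpha$.

To bound $R^\star_\alpha$ from below, take $u$ as in~\eqref{eq:var}. The function $m(s)=\E|\{k:u(k|Z)>s\}|$ is nonincreasing, and $\int_0^1m(s)\,ds\le1$. Define
\[
v_j=\Leb\{s\in(0,1):\lceil m(s)\rceil\ge j\},\qquad\text{so that}\qquad
\sum_{j\ge1}v_j=\int_0^1\lceil m(s)\rceil\,ds\le2 .
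\]
Let $J\sim q$. For $0<s<1$, Lemma~\ref{lem:list} gives
\[
\Pp(u(K|Z)>s)\le F(\lceil m(s)\rceil)=\Pp(J\le\lceil m(s)\rceil)\le\Pp(v_J\ge s).
\]
Thus $v_J$ stochastically dominates $u(K|Z)$. For either sign of $t$, and with the stated convention at $t=0$,
\[
\frac1t\log\E\big[u(K|Z)^{-t}\big]\ge\frac1t\log\E\big[(v_J/2)^{-t}\big]-1\ge H_\alpha(q)-1 .
\]
This completes the proof of (c). \qed

\subsection{Proof: optimality}\label{sec:opt}
We use the subset channels of~\cite{CLMW} and the majorization argument in~\cite[proof of Theorem~10]{Li26}. Let $X$ be a uniform $d$-element subset of $\{1,\dots,nd\}$, and let $Y$ be uniform on $X$. Then $r(x,y)=n\one\{y\in x\}$, so $\lambda=1/n$ on a set of measure $n$. Hence $q$ is uniform on $n$ points and $I_{F,\alpha}=\log n$.

In any representation, $g(K,Z)\in X$ almost surely. Given $Z=z$, any $k$ indices therefore have total probability at most the probability that $X$ meets their outputs. By symmetry, this is at most $\Pp(\min X\le k)$. So $P_K$ and almost every $P_{K|Z=z}$ are majorized by the law of $\min X$. As $d\to\infty$, this law converges to the geometric law $\pi_n$ with parameter $1/n$.

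If $q\otimes\gamma'\preceq P_K$ is attainable for all $n$ and $d$, take $k=nl$. The sum of the $l$ largest entries of $\gamma'$ is then at most $1-(1-1/n)^{nl}$, which tends to $1-e^{-l}$. Thus $\gamma'\preceq\gamma$.

Also, $H^\star_\alpha\ge R^\star_\alpha\ge H_\alpha(\min X)$, and $\liminf_dH_\alpha(\min X)\ge H_\alpha(\pi_n)$. Finally,
\[
H_\alpha(\pi_n)-\log n=\frac{\log\big(n[1-(1-1/n)^\alpha]\big)}{\alpha-1}\longrightarrow\kappa_\alpha ,
\]
and direct calculation gives the same limit at $\alpha=1,\infty$. This proves the optimality statements of Theorems~\ref{thm:main} and~\ref{thm:cond}. \qed

\subsection{Bounds by Sibson's mutual information}
\begin{theorem}[Optimal Sibson order]\label{thm:sibson}
Let $P_{XY}\ll P_X\times P_Y$.
\begin{itemize}
\item[(a)] Let $1<\alpha\le\infty$ and $\beta=\alpha/(2\alpha-1)$, with $\beta=1/2$ at $\alpha=\infty$. Then
\[
H^\star_\alpha\le I_\beta+\frac1{1-\beta}\log\frac1{1-\beta}+c_\alpha .
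\]
For $0<\beta'<\beta$, even $R^\star_\alpha-I_{\beta'}$ is unbounded above over pairs on finite alphabets.
\item[(b)] Let $0<\alpha<1$ and $1/\alpha<\beta<\infty$. With $t=1/\alpha-1$ and $s=\beta-1$,
\[
H^\star_\alpha\le I_\beta+\log\frac{t}{s-t}+\frac{1+s\log3}{t}+c_\alpha .
\]
There is a pair with $I_{1/\alpha}<\infty$ and $H^\star_\alpha=R^\star_\alpha=\infty$.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{apx:sibson}. The additive constants here are not optimized. The upper bound in (b) is a modest refinement of the moment method of~\cite{HAL}, whose bound has a coefficient $1+\epsilon$ on the information term.

\begin{remark}
The order $1+\alpha$ used in~\cite{WK} exceeds $1/\alpha$ exactly when $\alpha>(\sqrt5-1)/2$. In that range, (b) lowers the order. For $1/2<\alpha\le(\sqrt5-1)/2$, it shows that finiteness of $I_{1+\alpha}$ does not imply finiteness of $H^\star_\alpha$. Also, the finite support found in~\cite{WK} for $\alpha>1$ is a property of an auxiliary entropy maximizer. If $\nu\{\lambda>0\}=\infty$, as for a Gaussian source in additive Gaussian noise, then Theorem~\ref{thm:main}(a) forces every exact index to have infinite support.
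\end{remark}

\subsection{Link to Campbell's coding cost and the RDP problem}
For $t>0$ and $\alpha=1/(1+t)$, the least value of $\frac1t\log\E\,2^{t\ell(K)}$ over binary prefix codes with lengths $\ell$ lies in $[H_\alpha(K),H_\alpha(K)+1]$~\cite{campbell}. Applying Theorem~\ref{thm:main} to each feasible kernel gives the following.

\begin{corollary}
Fix $P_X$, a distortion measure $d$, a perception measure $d_P$ and $\alpha\in(0,\infty]$. Let $\Phi_\alpha$ be the infimum of $H_\alpha(q)$ over kernels with $P_{XY}\ll P_X\times P_Y$, $\E d(X,Y)\le D$ and $d_P(P_X,P_Y)\le\Delta$. Over all codes with shared randomness that meet the two constraints, the infimum of $H_\alpha(K)$ lies in $[\Phi_\alpha,\Phi_\alpha+c_\alpha]$. For $t>0$ and $\alpha=1/(1+t)$, the infimum of the Campbell cost, with a prefix code that does not depend on $Z$, lies in $[\Phi_\alpha,\Phi_\alpha+c_\alpha+1]$.
\end{corollary}

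\section{Case Study: Memoryless Channels}\label{sec:iid}
Let the alphabets be finite, with all letters of positive probability, and write $W=P_{Y|X}$. The channel is \emph{nonsingular} if $W(y_0|\cdot)$ takes two different positive values for some $y_0$. In that case, $(1-\beta)I_\beta$ has at most one maximizer $\beta_c$ in $(0,1)$. Put $\alpha_c=1/\beta_c$ if it exists, and $\alpha_c=\infty$ otherwise.

\begin{theorem}[Phase transition]\label{thm:iid}
Consider $n$ independent copies of a pair on finite alphabets with a nonsingular channel. Fix $\alpha\ne1$ and let $n\to\infty$. Both $H^\star_\alpha$ and $R^\star_\alpha$ are equal to
\[
\begin{cases}
nI_{1/\alpha}+\frac12\log n+O(1), & 0<\alpha\le\alpha_c,\ \alpha<\infty,\\[4pt]
\dfrac{\alpha}{\alpha-1}\Big(n(1-\beta_c)I_{\beta_c}+\frac12\log n\Big)+O(1), & \alpha_c<\alpha\le\infty,
\end{cases}
\]
where the informations refer to one copy. If some output has positive probability under every input, then $\alpha_c<\infty$.
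\end{theorem}

The proof is in Appendix~\ref{apx:iid}. It shows that above $\alpha_c$, the largest entry of the profile accounts for a constant fraction of $\|q\|_\alpha$. This is the freezing mechanism familiar from the random energy model~\cite{derrida}. The coefficient of $\log n$ jumps at $\alpha_c$.

For $\alpha<1$, the leading term agrees with the exact sampling rate of~\cite{HAL}. At $\alpha=1$, the term $\frac12\log n$ is due to~\cite{SW,FSW}. Maximizations involving $(1-\beta)I_\beta$ also occur in strong converse exponents for approximate simulation~\cite{OCCB}.

As an example, the binary symmetric channel with crossover probability $0.1$ and uniform input has $\alpha_c\approx2.18$. The optimal rate is about $0.322$ bits at $\alpha=2$ and $0.162$ bits at $\alpha=\infty$. The bound of~\cite{WK} at these orders is at least $I(X;Y)\approx0.531$ bits per letter.

\section{Conclusion}
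When $P_{XY}\ll P_X\times P_Y$, the profile determines the least R\'enyi entropy of a functional representation up to a constant depending only on the order, and one representation serves all orders. The geometric factor is optimal, as are the constant for conditional entropy at $\alpha<1$ and the Sibson orders at $\alpha\ne1$. We have not determined the best constant in the upper bound on $H^\star_\alpha-H_\alpha(q)$ at a single order. It lies between $\kappa_\alpha$ and $c_\alpha$.

\appendices
\section{Proof of Theorem~\ref{thm:cond}}\label{apx:cond}
\subsection*{Achievability}
Let $Z=\{(\omega_i,T_i)\}$ be a Poisson process on $\Omega\times(0,\infty)$ with intensity $\nu\times\Leb$. The encoder selects the earliest point with $x\in C_{\omega_i}$, and the decoder outputs its $y$-coordinate. This is a Poisson form of the rejection sampler in~\cite{ring}. The points covering $x$ have intensity $\nu_x\times\Leb$, so the selected mark has law $\nu_x$ and the representation is exact. Given $Z$, the index has pmf
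\[
p_i=P_X\Big(C_{\omega_i}\setminus\bigcup_{l:\,T_l<T_i}C_{\omega_l}\Big).
\]
The upper bound therefore follows from the next lemma.

\begin{lemma}[Random covering]
Let $\nu$ be any $\sigma$-finite measure, and let $(C_\omega)$ be a jointly measurable family with $\nu\{\omega:x\in C_\omega\}=1$ for every $x$. Define $p$ as above. For $0<\alpha<1$,
\[
\E\|p\|_\alpha\le\Big(\frac1\alpha\int P_X(C_\omega)^\alpha\,\nu(d\omega)\Big)^{1/\alpha}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: A potential.}
Suppose first that $\nu$ is finite. In order of arrival, the marks are i.i.d.\ with law proportional to $\nu$. After $k$ arrivals, let $R$ be the uncovered set, and put
\[
b=\sum_{i\le k}p_i^\alpha,\qquad \ell(\omega)=P_X(C_\omega\cap R),\qquad
V_k=b+\frac1\alpha\int\ell^\alpha\,d\nu .
\]
We show that $V_k^{1/\alpha}$ is a supermartingale. Since $V_k\ge\sum_{i\le k}p_i^\alpha$, monotone convergence then gives $\E\|p\|_\alpha\le V_0^{1/\alpha}$, as claimed.

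Condition on the first $k$ arrivals. If $P_X(R)=0$, the potential no longer changes. Otherwise, $\int\ell\,d\nu=P_X(R)\ge\sup\ell$ implies $\int\ell^\alpha d\nu\ge P_X(R)^\alpha$. Hence
\[
\eta(\omega):=\ell(\omega)^\alpha/V_k\le\alpha<1 .
\]
Marks with $\ell=0$ have no effect, and we omit them from the integrals below.

\emph{Step 2: The effect of one arrival.}
Define
\[
\delta(\omega,\omega')=\frac{P_X(C_\omega\cap C_{\omega'}\cap R)}{\ell(\omega')},\qquad
\sigma(\omega)=\frac1\alpha\int\eta(\omega')\delta(\omega,\omega')\,\nu(d\omega').
\]
The weight $b/V_k$ and the measure $\eta\,d\nu/\alpha$ together have mass one, so $0\le\sigma\le1$. If the next mark is $\omega$, concavity of $u^\alpha$ gives
\[
\frac{V_{k+1}}{V_k}=\eta(\omega)+\frac b{V_k}+\frac1\alpha\int\eta(\omega')\big(1-\delta(\omega,\omega')\big)^\alpha\nu(d\omega')
\le\eta(\omega)+(1-\sigma(\omega))^\alpha .
\]
Put $\varphi=(1-\eta)^{1-1/\alpha}-1$. Convexity of $u^{1/\alpha}$, with weights $\eta$ and $1-\eta$, gives $(\eta+(1-\sigma)^\alpha)^{1/\alpha}\le\eta+(1-\sigma)(1+\varphi)$. Consequently,
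\begin{equation}\label{eq:step}
(V_{k+1}/V_k)^{1/\alpha}-1\le\eta+\varphi-\sigma-\sigma\varphi .
\end{equation}

\emph{Step 3: Averaging.}
Since $\int\delta(\omega,\omega')\,\nu(d\omega)=1$, we have $\int\sigma\,d\nu=\frac1\alpha\int\eta\,d\nu$. Next, $\varphi$ is increasing in $\ell$, while $\eta/\ell=\ell^{\alpha-1}/V_k$ is decreasing in $\ell$. They therefore have nonpositive covariance under each probability measure $\nu_x$ concentrated on $\{\ell>0\}$, and this includes almost every $x\in R$. By Tonelli's theorem,
\begin{align*}
\int\sigma\varphi\,d\nu
&=\frac1\alpha\int_R\Big(\int\varphi\,d\nu_x\Big)\Big(\int\frac\eta\ell\,d\nu_x\Big)P_X(dx)\\
&\ge\frac1\alpha\int_R\int\frac{\varphi\eta}\ell\,d\nu_x\,P_X(dx)
=\frac1\alpha\int\varphi\eta\,d\nu .
\end{align*}
The $\nu$-integral of the right side of~\eqref{eq:step} is thus at most
\[
\int\Big(\eta+\varphi-\frac\eta\alpha-\frac{\varphi\eta}\alpha\Big)d\nu
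=\int\Big[(1-\eta)^{1-1/\alpha}\Big(1-\frac\eta\alpha\Big)-(1-\eta)\Big]d\nu .
\]
The integrand is nonpositive by Bernoulli's inequality $1-\eta/\alpha\le(1-\eta)^{1/\alpha}$. This proves the lemma for finite $\nu$.

\emph{Step 4: Infinite measure.}
Choose sets $\Omega_N\uparrow\Omega$ of finite measure, and let $e_N(x)=\nu_x(\Omega\setminus\Omega_N)$, so that $e_N\downarrow0$. Keep the sets indexed by $\Omega_N$, and add the sets $\{x:e_N(x)>h\}$, indexed by $h\in(0,1)$ with Lebesgue measure. The new family has finite measure and covers each $x$ with mass one. The added sets contribute $\int_0^1P_X(e_N>h)^\alpha dh$ to the integral in the lemma, and this tends to zero.

Generate the added sets, for all $N$, from one independent Poisson process on $(0,1)\times(0,\infty)$. Each original point $i$ is retained for large $N$. Only finitely many added sets precede it, and their probabilities tend to zero. Discarding other original sets can only enlarge its cell. Hence its new cell probability satisfies $\liminf_Np_i^{(N)}\ge p_i$ almost surely. Fatou's lemma, applied to the sum and then to the expectation, completes the proof.
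\end{proof}

\subsection*{Converse}
For completeness, we derive the lower bound of~\cite{FHAL} from Lemma~\ref{lem:list}. In any representation, put $p_k=P_{K|Z}(k|Z)$. For $s>0$, let $m=\E|\{k:p_k>s\}|$. Lemmas~\ref{lem:list} and~\ref{lem:profile} give
\[
\E\sum_k(p_k-s)_+\le F(m)-sm\le\int(\lambda-s)_+\,d\nu .
\]
Subtracting from one yields $\E\sum_k\min\{p_k,s\}\ge\int\min\{\lambda,s\}\,d\nu$. By~\eqref{eq:power}, $\E\sum_kp_k^\alpha\ge\int\lambda^\alpha d\nu$. Jensen's inequality now gives $\E\|p\|_\alpha\ge(\int\lambda^\alpha d\nu)^{1/\alpha}$. \qed

\section{Proof of Theorem~\ref{thm:sibson}}\label{apx:sibson}
By Theorem~\ref{thm:main}, the upper bounds follow from bounds on $H_\alpha(q)$.

\subsection*{Case 1: $\alpha>1$}
Put $\tau=1-1/\alpha$, $\theta=1-\beta$ and $A=\|q\|_\alpha=2^{-\tau H_\alpha(q)}$. Then $\beta=1/(1+\tau)$, $\theta=\tau\beta$ and $\tau-\theta=\tau\theta$. H\"older's inequality gives $F(m)\le A\lceil m\rceil^\tau\le A+Am^\tau$. Since also $F(m)\le\min\{m,1\}$,
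\[
F(m)\le\min\{m,A\}+\min\{Am^\tau,1\}.
\]
For any $Q$, let $L$ be the density of the absolutely continuous part of $P_{XY}$ with respect to $P_X\times Q$. Then $\E_{P_X\times Q}\min\{L,m\}\le F(m)$. By~\eqref{eq:power},
\[
\E_{P_X\times Q}L^\beta\le\beta\theta\int_0^\infty F(m)\,m^{-\theta-1}dm
\le A^\beta+\beta\theta A^{\theta/\tau}\Big(\frac1{\tau-\theta}+\frac1\theta\Big)=\frac{A^\beta}\theta .
\]
The supremum of the left side over $Q$ is $2^{-\theta I_\beta}$, and $A^\beta=2^{-\theta H_\alpha(q)}$. Hence $H_\alpha(q)\le I_\beta+\frac1\theta\log\frac1\theta$.

For necessity, let $X$ be uniform on $n$ letters, and let $Y$ be $X$ erased with probability $\epsilon$. Then $\lambda=1$ on a set of measure $\epsilon$, and $\lambda\le1/n$ elsewhere. So $\epsilon\le q_1\le\epsilon+1/n$, and $q_j\le1/n$ for $j\ge2$. As $n\to\infty$,
\[
H_\alpha(q)\to\frac1\tau\log\frac1\epsilon,\qquad
I_{\beta'}=\frac{\beta'}{\beta'-1}\log\big(\epsilon+(1-\epsilon)n^{1-1/\beta'}\big)\to\frac{\beta'}{1-\beta'}\log\frac1\epsilon .
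\]
For $\beta'<\beta$, we have $\beta'/(1-\beta')<1/\tau$. Let $\epsilon\to0$ and use $R^\star_\alpha\ge H_\alpha(q)-1$.

\subsection*{Case 2: $0<\alpha<1$}
Assume $N=2^{I_\beta}<\infty$, and note that $N\ge1$. Let $Q$ be Sibson's minimizer and $L=dP_{XY}/d(P_X\times Q)$. Under $P_{XY}$, we have $\E L^s=N^s$ and $F(k)\ge\Pp(L\le k)$. Thus $J\sim q$ is stochastically dominated by $L+1$. The weights
\[
u_j=\frac{s-t}{Nt}\,(1+j/N)^{-s/t},\qquad j\ge1,
\]
sum to at most one, by comparison with an integral. Also,
\[
\E(1+J/N)^s\le\E(2+L/N)^s\le3^s\,\E[1+(L/N)^s]=2\cdot3^s .
\]
Substituting $u$ in~\eqref{eq:var} gives the stated bound.

For necessity, let $X$ be uniform on $\mathbb R/\mathbb Z$. Let $Y$ be $X$ plus independent noise with density $w(v)=c\,v^{-\alpha}/(1-\alpha\ln v)$ on $(0,1)$, where $c$ normalizes. Since $\int w^{1/\alpha}<\infty$, we have $I_{1/\alpha}<\infty$. The function $w$ is decreasing and $\lambda(y,h)=\Leb\{w>h\}$. Therefore
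\[
\int\lambda^\alpha d\nu=\alpha\int_0^1v^{\alpha-1}w(v)\,dv=\int_0^1\frac{c\alpha\,dv}{v(1-\alpha\ln v)}=\infty .
\]
Theorem~\ref{thm:cond} gives $R^\star_\alpha=\infty$. \qed

\section{Proof of Theorem~\ref{thm:iid}}\label{apx:iid}
By Theorem~\ref{thm:main}, it suffices to estimate $\|q\|_\alpha$ within constant factors. Here $q$, $F$, $\lambda$ and $\nu$ refer to the $n$-fold pair. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

\subsection*{Step 1: Tilting}
For $\rho>0$, define
\begin{gather*}
N_\rho(y)=\Big(\sum_xP_X(x)W(y|x)^{1/\rho}\Big)^\rho,\qquad
G(\rho)=\ln\sum_yN_\rho(y)=(1-\rho)I_{1/\rho}\ln2,\\
Q_\rho(y)=e^{-G(\rho)}N_\rho(y),\qquad
V_\rho(x|y)=P_X(x)\big(W(y|x)/N_\rho(y)\big)^{1/\rho}.
\end{gather*}
Differentiation gives
\[
\E_{Q_\rho V_\rho}\ln\frac{W(Y|X)}{N_\rho(Y)}=-\rho G'(\rho),\qquad
G''(\rho)\ge\rho^{-3}\sum_yQ_\rho(y)\operatorname{Var}_{V_\rho(\cdot|y)}\ln W(y|X)>0 ,
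\]
where strictness comes from the letter $y_0$. Thus $\Lambda(\rho)=G(\rho)-\rho G'(\rho)$ is strictly decreasing, and $\Lambda(1)=I(X;Y)\ln2>0$.

With $\beta=1/\rho$, we have $(1-\beta)I_\beta\ln2=-G(\rho)/\rho$, whose derivative in $\rho$ is $\Lambda(\rho)/\rho^2$. So $\alpha_c$ is the unique zero of $\Lambda$ if there is one, and $\Lambda>0$ everywhere otherwise. If some output is reachable from every input, then $G$ is bounded below. In that case $-G(\rho)/\rho$, which is positive just above $\rho=1$, cannot keep increasing. Hence $\alpha_c<\infty$.

\subsection*{Step 2: Level sets}
\begin{lemma}\label{lem:level}
Let $M(s)=\nu\{\lambda>s\}$. For all $s>0$,
\begin{equation}\label{eq:up}
M(s)\le Ce^{nG(\rho)}(s\sqrt n)^{-\rho},
\end{equation}
uniformly for $\rho$ in compact subsets of $(0,\infty)$. For fixed $\rho$ and large $n$,
\begin{equation}\label{eq:low}
M(s)\ge ce^{nG(\rho)}(s\sqrt n)^{-\rho}\qquad\text{whenever }|\ln(s\sqrt n)-nG'(\rho)|\le\sqrt n .
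\end{equation}
\end{lemma}
\begin{proof}
We use the Berry--Esseen theorem~\cite[Sec.~XVI.5]{feller}. If independent summands have total variance $v$ and total third absolute central moment $T$, the distribution function of their sum is within $6T/v^{3/2}$ of the Gaussian one with the same mean and variance.

Given $y^n$, draw $X_i\sim V_\rho(\cdot|y_i)$ independently, and put
\[
S=\sum_i\ln\frac{W(y_i|X_i)}{N_\rho(y_i)},\qquad
\psi(u)=\E\big[e^{-(S-u)/\rho}\one\{S>u\}\,\big|\,y^n\big].
\]
A change of measure shows that the $P_X^n$-probability of $\{x^n:W^n(y^n|x^n)>e^u\prod_iN_\rho(y_i)\}$ is $e^{-u/\rho}\psi(u)$. Substituting $hP_Y^n(y^n)=e^u\prod_iN_\rho(y_i)$ in the definition of $M$ gives
\begin{equation}\label{eq:M}
M(s)=e^{nG(\rho)}\,\E_{y^n\sim Q_\rho^n}\int_{\mathbb R}e^u\,\one\{e^{-u/\rho}\psi(u)>s\}\,du .
\end{equation}

Suppose $y^n$ contains $k$ copies of $y_0$. Apply Berry--Esseen to those $k$ summands and condition on the others. Every unit interval then contains $S$ with probability at most $C/\sqrt{k+1}$. Summing a geometric series gives $\psi\le C/\sqrt{k+1}$. So the integral in~\eqref{eq:M} is at most $C(s\sqrt{k+1})^{-\rho}$. Since $k$ is binomial with parameter $Q_\rho(y_0)>0$, Hoeffding's inequality gives $\E(k+1)^{-\rho/2}\le Cn^{-\rho/2}$. These constants are locally uniform in $\rho$, which proves~\eqref{eq:up}.

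For large $n$, Chebyshev's inequality gives a set of $y^n$ of probability at least $1/2$ on which
\[
|\E[S|y^n]+n\rho G'(\rho)|\le C\sqrt n,\qquad cn\le\operatorname{Var}(S|y^n)\le Cn .
\]
On this set, the matching Gaussian density is at least $c/\sqrt n$ within distance $(\rho+2)\sqrt n$ of $-n\rho G'(\rho)$. The Berry--Esseen error is at most $C/\sqrt n$. Hence there is a constant $b$ such that, for large $n$,
\[
\Pp(u<S\le u+b\mid y^n)\ge1/\sqrt n\qquad\text{if }|u+n\rho G'(\rho)|\le(\rho+1)\sqrt n .
\]
For $s$ as in~\eqref{eq:low}, the point $u=-\rho\ln(2s\sqrt n)-b$ lies in this range, and $e^{-u/\rho}\psi(u)\ge2s$. The last quantity is a tail probability, so it is nonincreasing in $u$. The integral in~\eqref{eq:M} is therefore at least $e^u=e^{-b}(2s\sqrt n)^{-\rho}$, which proves~\eqref{eq:low}.
\end{proof}

The ordering of the blocks in Lemma~\ref{lem:profile} gives, for finite $\alpha$,
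\begin{equation}\label{eq:disc}
|\{j:q_j>s\}|\ge\lfloor M(s)\rfloor,\qquad \sum_jq_j^\alpha\le2\int\lambda^\alpha d\nu .
\end{equation}
For $\alpha>1$, the second inequality follows from Jensen's inequality on each block. For $\alpha<1$, use $q_{j+1}\le\lambda$ on $B_j$ and $q_1^\alpha\le1\le\int\lambda^\alpha d\nu$.

\subsection*{Step 3: The case $\alpha\le\alpha_c$}
Write $s=n^{-1/2}e^{nG'(\alpha)+v}$ with $v\in\mathbb R$. Apply~\eqref{eq:up} with $\rho=\alpha+\operatorname{sgn}(v)/\sqrt n$. Taylor's theorem for $G$ gives
\[
s^\alpha M(s)\le Cn^{-\alpha/2}e^{nG(\alpha)-|v|/\sqrt n}.
\]
Since $\int\lambda^\alpha d\nu=\alpha\int s^\alpha M(s)\,dv$, \eqref{eq:disc} yields $\sum_jq_j^\alpha\le Cn^{(1-\alpha)/2}e^{nG(\alpha)}$.

For $-\sqrt n\le v\le-\sqrt n/2$, \eqref{eq:low} with $\rho=\alpha$ gives $M(s)\ge ce^{n\Lambda(\alpha)-\alpha v}$. This exceeds one for large $n$, because $\Lambda(\alpha)\ge0$. Thus $\lfloor M(s)\rfloor\ge M(s)/2$ on this range, and
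\[
\sum_jq_j^\alpha=\alpha\int s^\alpha|\{j:q_j>s\}|\,dv\ge cn^{(1-\alpha)/2}e^{nG(\alpha)} .
\]
Taking logarithms gives $H_\alpha(q)=nI_{1/\alpha}+\frac12\log n+O(1)$.

\subsection*{Step 4: The case $\alpha>\alpha_c$}
Take $\rho=\alpha_c>1$ and $s_n=n^{-1/2}e^{nG(\rho)/\rho}$. By~\eqref{eq:up}, $M(s)\le C(s_n/s)^\rho$. Therefore
\[
q_j\le\frac{F(j)}j\le\frac1j\int_0^\infty\min\{j,M(s)\}\,ds\le Cs_nj^{-1/\rho}.
\]
Since $\alpha>\rho$, this gives $\|q\|_\alpha\le Cs_n$.

Because $G(\rho)/\rho=G'(\rho)$, \eqref{eq:low} applies at $s=\epsilon s_n$ for any fixed $\epsilon>0$ and large $n$. For small enough $\epsilon$, it gives $M(\epsilon s_n)\ge c\epsilon^{-\rho}\ge1$. So $\|q\|_\alpha\ge q_1>\epsilon s_n$ by~\eqref{eq:disc}. Hence
\[
H_\alpha(q)=\frac\alpha{\alpha-1}\log\frac1{s_n}+O(1)
=\frac\alpha{\alpha-1}\Big(n(1-\beta_c)I_{\beta_c}+\frac12\log n\Big)+O(1).
\]
This completes the proof. \qed

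\end{document}
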